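# A Short Proof of Exact Interval Propagation in Binary Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2U algorithm of Fagiuoli and Zaffalon computes exact posterior bounds in a polytree of binary variables whose conditional probabilities vary independently in closed intervals. When the number of parents is bounded, it takes linearly many arithmetic operations. A short proof of this theorem is given. It is a single induction on Pearl's unnormalized messages, and it uses no fractional programming, limits or case analysis. The evidence need only have positive probability for one admissible choice of the parameters, and the bounds are taken over all such choices. The published formulas follow wherever they are determinate. The cost of a message at a node with $n\ge1$ parents is also reduced from $O(4^n)$ to $O(n2^n)$, apart from work linear in the number of children.

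## 1 Introduction

A credal network is a Bayesian network whose conditional distributions are only known to lie in given convex sets. Updating it means finding the least and the greatest posterior probability compatible with these sets. Fagiuoli and Zaffalon [4] showed that, on a polytree with binary variables and independent interval constraints, this can be done exactly by passing two numbers in each direction along each arc.

Their derivation first rewrites Pearl's formulas [7] in terms of scalar ratios, with an arithmetic of infinite values. It then solves five optimization problems, one for each formula, by means of a vertex theorem that rests on fractional programming. The last problem splits into three cases, and zero probabilities are treated by passing to the limit.

The closest simplification is due to da Rocha and Cozman [2]. Following the propagation of sets of functions in [1], they discard non-extreme points during variable elimination, and they remark that in a binary polytree normalization leaves only an interval. Their argument depends on a general theorem about separately specified sets of conditional functions, whose proof is sketched. It assumes that the evidence has positive lower probability, and it concludes with a polynomial bound, without deriving the formulas of 2U. In another setting, Mooij and Kappen [6] obtain outer bounds on marginals of models with fixed factors, from the fact that products and normalization respect convex hulls.

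This paper gives a complete proof from two elementary lemmas. The first says that the input sets of a multilinear map may be replaced by their extreme directions, of which there are at most two in the plane. It is a conic form of Lemmas 1 and 2 of [6] that admits zero vectors. The second says that at most four conditional tables need be tried in any operation, and it uses a monotonicity observation from [4]. Together they treat every message, including the degenerate ones, in the same induction step.

Section 2 fixes the notation and section 3 recalls Pearl's updating. Section 4 proves exactness and recovers the published formulas. Section 5 counts the operations, section 6 works through a degenerate example, and section 7 discusses the proof. The appendix proves the general vertex theorem of [4], which the main argument does not use.

## 2 Definitions and Notations

Let $G$ be a polytree, that is, a directed graph whose underlying undirected graph is a tree. Its node set is $N$, and each node is a variable with values in $\{0,1\}$. The parents of a generic node $X$ are $U_1,\dots,U_n$ and its children are $Y_1,\dots,Y_d$.

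The *table* of $X$ is the array $p=(p_u)_{u\in\{0,1\}^n}$, where

$$p_u=P[X=1\mid U=u]\in[\underline p_u,\overline p_u]\subseteq[0,1].$$

All entries of all tables vary independently. A choice $\theta$ of all of them defines a Bayesian network $P_\theta$, and $\Theta$ is the box of such choices.

The evidence $e$ assigns values to some nodes. Put $\Theta_e=\{\theta\in\Theta:P_\theta[e]>0\}$. The problem is to find the extremes of $P_\theta[X=1\mid e]$ over $\Theta_e$. This way of conditioning is known as regular extension [8]. Section 4.3 shows that it agrees with the limit convention of [4].

A *vector* is a pair $m=(m(0),m(1))$ of non-negative reals, and vectors are multiplied componentwise. Write $|m|=m(0)+m(1)$ and, for $m\ne0$, $r(m)=m(1)/|m|$. The vector $\varepsilon_X$ is $(1,0)$ if $X$ is observed to be $0$, $(0,1)$ if it is observed to be $1$, and $(1,1)$ otherwise.

**Definition 1** *The* interval *$I(M)$ of a set $M$ of vectors is the convex hull of $\{r(m):m\in M,\ m\ne0\}$. The* end vectors *of an interval $[\alpha,\beta]$ are $(1-\alpha,\alpha)$ and $(1-\beta,\beta)$. The empty interval has none.*

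No closure is taken in this definition. Hence, if $I(M)=[\alpha,\beta]$, both $\alpha$ and $\beta$ are attained by members of $M$.

## 3 Updating for Point Probabilities

For fixed $\theta$, Pearl's formulas [7] without normalizing constants are

$$\pi_X(x)=\sum_uP[x\mid u]\prod_k\pi_{U_k\to X}(u_k),\tag{1}$$

$$\lambda_{X\to U_i}(a)=\sum_{u:\,u_i=a}\ \sum_x\lambda_X(x)\,P[x\mid u]\prod_{k\ne i}\pi_{U_k\to X}(u_k),\tag{2}$$

$$\lambda_X=\varepsilon_X\prod_j\lambda_{Y_j\to X},\qquad \pi_{X\to Y_j}=\pi_X\,\varepsilon_X\prod_{k\ne j}\lambda_{Y_k\to X},\qquad b_X=\pi_X\lambda_X.\tag{3}$$

The *branch* of a message is the component that contains its sender when its arc is deleted. It consists of the sender and the pairwise disjoint branches of the messages reaching the sender along its other arcs. The recursion is therefore well founded.

By induction and distributivity, a message on an arc with tail $V$ is the product of the factors $\varepsilon_Z(z)P[z\mid\text{parents of }Z]$ over the nodes $Z$ of its branch, summed over the variables of the branch other than $V$. In particular, it depends only on the tables in its branch. The same computation over the whole graph gives

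$$b_X(x)=P_\theta[X=x,\,e].\tag{4}$$

Nothing is divided, so this holds for every $\theta\in\Theta$.

The products in (3) are carried out two factors at a time, in any bracketing. An *operation* is then an instance of (1), an instance of (2), or a product of two vectors. Every operation has two properties.

- **Linearity.** For a fixed table, it is linear in each vector argument.
- **Disjointness.** Its vector arguments depend on pairwise disjoint sets of tables. None of them depends on the table, if any, that the operation itself uses.

## 4 Interval Propagation

### 4.1 Operations on Sets of Vectors

Write an operation as $F(p;m_1,\dots,m_k)$, where $p$ ranges over the box $T$ of admissible tables. For a product, $T$ is a single dummy point. When sets appear as arguments, $F$ denotes the set of results over all combinations of their members.

**Lemma 2** *A non-zero vector $m$ is a non-negative combination of members of a set $S$ of vectors if and only if $r(m)\in I(S)$. Consequently, if $I(M_j)=I(S_j)$ for all $j$, then*

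$$I\big(F(T;M_1,\dots,M_k)\big)=I\big(F(T;S_1,\dots,S_k)\big).$$

**PROOF.** In the first claim, neither condition changes when zero is removed from $S$ or when vectors are multiplied by positive constants. So all vectors may be assumed to have the form $(1-r,r)$. The coefficients of a combination that gives $m$ then sum to one, and the claim is the definition of $I(S)$.

It follows that each $m_j\in M_j$ is a non-negative combination of members of $S_j$ (the empty one if $m_j=0$). By linearity, $F(p;m_1,\dots,m_k)$ expands into a non-negative combination of members of $F(p;S_1,\dots,S_k)$. The first claim gives one inclusion, and the other follows by symmetry. ∎

The set $T_0\subseteq T$ of *test tables* is defined as follows. For (1), it consists of $\underline p$ and $\overline p$. For (2), it consists of the at most four tables that agree with $\underline p$ or with $\overline p$ on each of the halves $\{u:u_i=0\}$ and $\{u:u_i=1\}$. For a product, $T_0=T$.

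**Lemma 3** *If $|m_1|=\dots=|m_k|=1$, then $F(T;m_1,\dots,m_k)$ lies in the convex hull of $F(T_0;m_1,\dots,m_k)$.*

**PROOF.** There is nothing to prove for a product. Denote the arguments of (1) and (2) by $\pi_k$ and $\lambda$. The results are, respectively,

$$(1-s,\ s),\qquad s=\sum_up_u\prod_k\pi_k(u_k),\tag{5}$$

$$\big(\lambda(0)+(\lambda(1)-\lambda(0))\,s_a\big)_{a=0,1},\qquad s_a=\sum_{u:\,u_i=a}p_u\prod_{k\ne i}\pi_k(u_k).\tag{6}$$

Each sum lies between its values at $\underline p$ and at $\overline p$, and $s_0,s_1$ use different halves of the table. Thus $s$ lies in a segment, and $(s_0,s_1)$ in a rectangle, whose corners are given by the test tables. The results are affine in $s$ and in $(s_0,s_1)$. ∎

The general vertex results of [4] (Theorems 5 and 7 there) are contained in the next statement. It is proved in the appendix and is not needed below.

**Proposition 4** *Let $\Omega=\Omega_1\times\dots\times\Omega_k$ be a product of non-empty polytopes, and let $h,g$ be polynomials that are affine in each of the $k$ blocks of variables. Suppose that, on $\Omega$, either $g$ has no zero, or $0\le h\le g$ and $g\not\equiv0$. Then $h/g$ attains its extremes over $\{z\in\Omega:g(z)\ne0\}$ at vertices of $\Omega$.*

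*This applies to every prior probability, and every posterior probability that is defined somewhere, in a network of finite variables whose conditional distributions vary independently in polytopes.*

### 4.2 The Algorithm and Its Exactness

**Definition 5** Interval propagation *assigns an interval to each vector in the recursion (1)–(3), starting with the one-point intervals $\{r(\varepsilon_X)\}$. Each operation is evaluated on all combinations of a test table and end vectors of the intervals of its arguments. Zero results are discarded, and the least and greatest values of $r$ on the remaining results delimit the new interval. If nothing remains, the interval is empty.*

**Theorem 6** *Consider a polytree of binary variables whose conditional probabilities vary independently in closed intervals, and evidence $e$ with $\Theta_e\neq\emptyset$.*

*(a) For every node $X$, the end points of the interval assigned to $b_X$ are the minimum and the maximum of $P_\theta[X=1\mid e]$ over $\Theta_e$.*

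*(b) The assigned end points satisfy the formulas of 2U wherever these contain no indeterminate form. No such form occurs if $\Theta_e=\Theta$.*

*(c) If no node has more than $n_{\max}$ parents, all nodes are updated with $O\big(|N|\,(n_{\max}+1)^2\,2^{n_{\max}}\big)$ arithmetic operations and comparisons. At most $L$ parallel rounds of messages are needed, where $L$ is the length of a longest undirected path.*

**PROOF of (a).** It is shown by induction along the recursion that the interval assigned to any vector $m$ is $I(M)$, where $M=\{m(\theta):\theta\in\Theta\}$. This is true of the constants $\varepsilon_X$.

Let $m=F(p;m_1,\dots,m_k)$. Let $M_j$ be the set of values of $m_j$, and let $S_j$ be the set of end vectors of its assigned interval. By the induction hypothesis, $I(S_j)=I(M_j)$. Then

$$I(M)=I\big(F(T;M_1,\dots,M_k)\big)=I\big(F(T;S_1,\dots,S_k)\big)=I\big(F(T_0;S_1,\dots,S_k)\big).$$

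The first equality holds by disjointness: any choice of a table and of values of the arguments is realized by a single $\theta$. The second is Lemma 2. The third follows from Lemma 3 and the first claim of Lemma 2. The last term is the assigned interval, which completes the induction.

By (4), $b_X(\theta)\ne0$ exactly when $\theta\in\Theta_e$, and then $r(b_X(\theta))=P_\theta[X=1\mid e]$. ∎

Parts (b) and (c) are checked in sections 4.3 and 5.

### 4.3 Recovery of the Propagation Formulas

The *odds* of a non-zero vector are $o(m)=m(1)/m(0)\in[0,\infty]$, and $r=(1+1/o)^{-1}$ increases with them. In 2U, the end points for a $\pi$-vector are recorded as values of $r$, written $\underline\pi,\overline\pi$. Those for a $\lambda$-vector are recorded as odds, written $\underline\Lambda,\overline\Lambda$. Bars on $s$ and $s_a$ indicate evaluation at $\underline p$ or $\overline p$. Only lower end points are displayed. The upper ones follow by exchanging the bars and replacing min with max.

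*Products.* Odds multiply, and a product of non-zero vectors vanishes exactly when its odds have the form $0\cdot\infty$. If the product of the lower end vectors is not zero, it therefore has the least odds. This gives

$$\underline\Lambda_X=o(\varepsilon_X)\prod_j\underline\Lambda_{Y_j\to X},\qquad \underline P[X=1\mid e]=\left(1+\Big(\frac1{\underline\pi_X}-1\Big)\frac1{\underline\Lambda_X}\right)^{-1}.\tag{7}$$

Omitting the factor $\underline\Lambda_{Y_j\to X}$ turns the second expression into $\underline\pi_{X\to Y_j}$. These are formulas (23), (24) and (27)–(30) of [4], where $o(\varepsilon_X)$ is the message of a dummy child.

*Operation (1).* By (5),

$$\underline\pi_X=\min\underline s,\tag{8}$$

the minimum being over the end vectors of the parents' messages. This gives formulas (25) and (26) of [4].

*Operation (2).* Fix the end vectors, and let $\Lambda=o(\lambda)$. One of the four results (6) has both the greatest component at $a=0$ and the least at $a=1$. Unless it is zero, which is the form $0/0$, it has the least odds among them. Hence

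$$\underline\Lambda_{X\to U_i}=\min\frac{1+(\Lambda-1)s_1}{1+(\Lambda-1)s_0},\qquad (s_0,s_1)=\begin{cases}(\overline s_0,\underline s_1)&\text{if }\Lambda\ge1,\\ (\underline s_0,\overline s_1)&\text{if }\Lambda<1.\end{cases}\tag{9}$$

The minimum is over $\Lambda\in\{\underline\Lambda_X,\overline\Lambda_X\}$ and the end vectors of the other parents' messages. For $\Lambda=\infty$ the fraction means $s_1/s_0$. This gives formulas (31) and (32) of [4], together with Table 1 there.

Thus an indeterminate form arises only from a zero result. Since end points are attained, disjointness shows that each result in Definition 5 is a positive multiple of an actual value $m(\theta)$. Each vector enters linearly into some $b_X$, so $m(\theta)=0$ forces $P_\theta[e]=0$. This proves (b). ∎

In [4], degenerate cases are defined by shrinking the intervals of positive length and passing to the limit. This amounts to taking the infimum and supremum of the posterior over the relative interior $\Theta^\circ$ of $\Theta$, and it gives the same bounds. Indeed, a factor $p_u$ or $1-p_u$ that is positive somewhere in $\Theta$ is positive throughout $\Theta^\circ$. So $\Theta_e\neq\emptyset$ implies that $\Theta^\circ$ is a dense subset of $\Theta_e$, on which the posterior is continuous.

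## 5 Computational Complexity

A product takes constant time. By the usual device of storing prefix and suffix products, all the vectors (3) at a node require $O(d+1)$ products. This is $O(|N|)$ over the whole tree.

An operation (1) or (2) has at most $4\cdot2^n$ results. Each costs $O(2^n)$ when the parents are summed out one at a time. This already gives the local bound $O(4^n)$ of [4], and linear total time for bounded $n$.

The evaluations can share their work, as in Yates's method [9]. Start with the array $\underline p$ and treat its coordinates $k=1,\dots,n$ in turn. Replace each pair of entries that differ only in coordinate $k$ by its scalar products with the two end vectors of the message from $U_k$. After $n$ passes, each of cost $O(2^n)$, the array lists $\underline s$ for every choice of end vectors. If pass $i$ is skipped, it lists $\underline s_0$ and $\underline s_1$ instead. The same is done with $\overline p$. By (5) and (6), the operation then costs $O((n+1)2^n)$, and a node has $n+1$ such operations.

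Finally, a chain of messages, each used to compute the next, follows a path of the tree. All messages are therefore available after $L$ rounds. This proves (c). ∎

Since the dependencies are acyclic, any asynchronous schedule that ends with all messages consistent with their inputs produces the same intervals.

## 6 A Numerical Example

Consider $U_1\to X\leftarrow U_2$ with evidence $X=1$, where

$$P[U_1=1]\in[\tfrac14,\tfrac12],\qquad P[U_2=1]\in[0,\tfrac12],$$

$$p_{00}=p_{10}=0,\qquad p_{01}\in[0.2,0.4],\qquad p_{11}\in[0.6,0.8].$$

The evidence has lower probability zero. Here $\lambda_X=(0,1)$, and the message from $U_2$ has end vectors $(1,0)$ and $(\frac12,\frac12)$.

With the first end vector, all four results for $\lambda_{X\to U_1}$ are zero. Formula (9) reads $0/0$, and Definition 5 discards them. With the second, the results are the points of $\{0.1,0.2\}\times\{0.3,0.4\}$, whose odds range from $3/2$ to $4$.

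The end vectors of $\pi_{U_1}$ have odds $1/3$ and $1$. The posterior odds thus range from $1/2$ to $4$, and the exact interval for $P[U_1=1\mid X=1]$ is $[\frac13,\frac45]$.

## 7 Discussion

The algorithm and the use of disjoint branches are due to Fagiuoli and Zaffalon, and the idea of explaining 2U by discarding redundant points is due to da Rocha and Cozman. The simplification here comes from applying one invariant, the interval $I(M)$, to operations that contain no division. The five optimization problems of [4] become one chain of three equalities. The general theorem on separately specified messages in [2] is replaced by the expansion of a multilinear map. Zero probabilities need no separate proof, because a zero vector contributes nothing to a non-negative combination.

The efficiency depends on the fact that a closed convex cone in the non-negative quadrant has at most two extreme rays. No such bound holds in three dimensions. In fact, inference is NP-hard already in trees with one ternary variable and all others binary [5].

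## 8 Appendix

**Proof of Proposition 4.** Write each block of $z\in\Omega$ as a convex combination of vertices of its polytope, and expand one block at a time. This shows that any function affine in each block takes at $z$ a convex combination of its values at the vertices of $\Omega$.

If $g$ has no zero, its sign is constant, and both $h$ and $g$ may be negated to make $g$ positive. Under either hypothesis, then, $g\ge0$, $h$ vanishes wherever $g$ does, and $g>0$ at some vertex. Let $\mu$ be the least value of $h/g$ at such vertices. The function $h-\mu g$ (the usual linearization of a ratio [3]) is affine in each block and non-negative at every vertex. Hence it is non-negative on $\Omega$, and $\mu$ is the minimum. The maximum is symmetric.

In a network, the probability of an event is a sum of products, each containing exactly one entry from each table. It is therefore affine in each conditional distribution. For an event $B$, take $h=P[B,e]$ and $g=P[e]$, with $g=1$ in the absence of evidence. ∎
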